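# Limits of self-normalized inference for sparse and dense longitudinal models

Claude

*Autonomous unpublished manuscript*

## Summary

Self-normalization removes the unknown variance from confidence intervals for a longitudinal mean. We ask how far it can also remove the smoothing bias. We consider all intervals $\hat\mu\pm qV$, where $\hat\mu$ and $V$ are arbitrary statistics and $q$ is a quantile of a nonrandom reference law. Coverage error is measured uniformly over nominal levels and over a Hölder ball of smoothness $\beta$. Suppose that there are $N$ measurements with normal errors, that $V$ has median at most $w\le(\log N)^{-2}$, and that the tail of the reference law is at most $q^{-\kappa}$. If $\kappa>1+1/(2\beta)$, the coverage error is at least of order $\min(1,N^{-2\beta}w^{-4\beta-2})$, which is the error of plain undersmoothing. For $\beta=2$ and comparable numbers of measurements per subject, an interval of Kim & Zhao (2013) attains this order over a range of bandwidths. The threshold $1+1/(2\beta)$ is sharp. For $\kappa$ between one and the threshold, we find the smallest coverage error up to logarithmic factors, in a Gaussian model with known covariance, a random intercept and comparable numbers of measurements. The exponent $4\beta+2$ then becomes $2\kappa/(\kappa-1)$, and a randomized normalizer attains it.

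**Keywords:** Cauchy distribution; Coverage error; Dense longitudinal data; Minimax lower bound; Self-normalization; Sparse longitudinal data; Undersmoothing.

## 1. Introduction

Repeated measurements on independent subjects are often described by the mixed-effects model

$$Y_{ij}=\mu(X_{ij})+\upsilon_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij}\quad(i=1,\ldots,n;\ j=1,\ldots,n_i).\tag{1}$$

Here $\mu$ is the population mean, $\upsilon_i$ is a centred random trajectory with covariance function $\gamma$, and the $\varepsilon_{ij}$ are standardized errors. We write $N=\sum_i n_i$. The aim is a confidence interval for $\mu(x)$ at a fixed interior point $x$.

The accuracy of kernel estimators depends on whether the $n_i$ are small or large (Li & Hsing, 2010; Cai & Yuan, 2011; Zhang & Wang, 2016). Kim & Zhao (2013) gave two self-normalized statistics whose limit laws are the same in both cases. One limit is normal, and the other is a Brownian functional of the kind used by Lobato (2001) and Shao (2010). Both statistics are centred at $\mu(x)$ plus a bias term, and the authors left the treatment of that term open. Since a random denominator can cancel an unknown variance and an unknown convergence rate, one may hope that a better denominator would cancel the bias too.

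Three lines of work bear on this question. The first compares undersmoothing with bias correction through Edgeworth expansions (Hall, 1992; Calonico et al., 2018). The closest result is that of Calonico et al. (2022), who found the best uniform coverage error within a family of local polynomial intervals; see also Hall & Jing (1995) for uniform coverage bounds. The second line bounds the length of intervals whose coverage is at least nominal (Donoho, 1994; Low, 1997; Armstrong & Kolesár, 2020). Such intervals may be conservative and need not come from a pivot. The third shows that no estimator escapes the trade-off between bias and variance (Low, 1995; Derumigny & Schmidt-Hieber, 2023). Those bounds concern the estimator alone. As Section 2 shows, they do not determine the law of a ratio whose numerator and denominator are dependent.

We prove a lower bound that allows any estimator and any normalizer. It shows that, for normal errors and accuracy at all nominal levels, self-normalization cannot improve on the order of undersmoothing unless the reference law has very heavy tails. For a mean with bounded second derivative, the critical tail index is $5/4$. Below the critical index we construct a randomized normalizer that does improve on undersmoothing in a Gaussian model, and we show that it is optimal there up to logarithmic factors. To our knowledge, neither the unrestricted lower bound nor this transition has appeared before.

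## 2. Motivation

Let $\Sigma=\Sigma(\beta,L)$ be the Hölder ball on $[0,1]$. If $\beta_0$ is the largest integer less than $\beta$, its members have derivatives of orders $0,\ldots,\beta_0$ bounded by $L$, and the last of these is Hölder continuous with exponent $\beta-\beta_0$ and constant $L$. Put

$$r=N^{-\beta/(2\beta+1)},\qquad s=\max(r,n^{-1/2}).$$

When the $n_i$ are comparable, $s$ is the usual estimation rate. It equals $r$ for sparse data and $n^{-1/2}$ for sufficiently dense data. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the sample sizes, on $\mu$, or on the procedure and its width. We write $a\asymp b$ if $cb\le a\le Cb$.

A *self-normalized procedure* consists of statistics $\hat\mu$ and $V>0$ and a continuous distribution function $F$ on $[0,\infty)$. At level $1-\alpha$ it reports $\hat\mu\pm F^{-1}(1-\alpha)V$. The statistics may be randomized and may use every feature of (1) except $\mu$. The reference law $F$ may depend on the sample sizes but not on the data. The coverage error is

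$$\Delta=\sup_{\mu\in\Sigma}\ \sup_{q\ge0}\big|P_\mu\{|\hat\mu-\mu(x)|\le qV\}-F(q)\big|.\tag{2}$$

The procedure has *width at most* $w$ if $P_\mu(V\le w)\ge1/2$ for all $\mu\in\Sigma$.

Undersmoothing provides a benchmark. A standard deviation of order $w\ge s$ can be obtained with a bandwidth $b\asymp(Nw^2)^{-1}$, and the bias is then of order $b^\beta$. For a symmetric interval its first-order effect cancels, leaving a coverage error of order

$$(b^\beta/w)^2\asymp N^{-2\beta}w^{-4\beta-2}=(r/w)^{4\beta+2}.\tag{3}$$

Some self-normalized procedures do much better than (3). The next lemma is an instance of the classical invariance of the Cauchy law (Pitman & Williams, 1967; Letac, 1977); see Pillai & Meng (2016) for a related phenomenon.

**Lemma 1.** *If $\vartheta$ is uniform on $[0,2\pi)$, then $(u+\sin\vartheta)/\cos\vartheta$ is standard Cauchy for every $|u|<1$.*

Take any estimator $\tilde\mu$, draw $\vartheta$ independently of the data, and set

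$$\hat\mu=\tilde\mu+w\sin\vartheta,\qquad V=w|\cos\vartheta|.\tag{4}$$

Given any data with $|\tilde\mu-\mu(x)|<w$, the ratio $|\hat\mu-\mu(x)|/V$ is exactly half-Cauchy. Hence $\Delta\le\sup_\mu P_\mu\{|\tilde\mu-\mu(x)|\ge w\}$. If $\tilde\mu$ is normal with bias and standard deviation of order $s$, this is exponentially small in $(w/s)^2$.

A lower bound of order (3) must therefore restrict $F$. We impose only the tail condition

$$1-F(q)\le q^{-\kappa}\quad(q>0).\tag{5}$$

Let $\Delta_\kappa(w)$ be the infimum of (2) over all procedures that satisfy (5) and have width at most $w$. Any fixed law with a finite moment of order $\kappa$ satisfies (5) after $V$ is multiplied by a constant.

## 3. Optimal coverage error for sparse and dense data

### 3·1. Reference laws with light or moderate tails

Write $\kappa_\beta=1+1/(2\beta)$. The assumptions are listed in the Appendix. Assumption 1 requires normal errors and nonrandom $n_i$, but restricts neither the sizes $n_i$ nor the law of the trajectories. Assumption 2 adds that $n_i\asymp M$ for some $M=M_n$, and that the trajectories are Gaussian with a random intercept.

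**Theorem 1.** *Suppose that Assumption 1 holds, $\kappa>\kappa_\beta$, $N$ is sufficiently large and $w\le(\log N)^{-2}$. Then*

$$\Delta_\kappa(w)\ge c\min\{1,(r/w)^{4\beta+2}\}.$$

*If Assumption 2 also holds and $w\ge Cs$, then $\Delta_\kappa(w)\le C(r/w)^{4\beta+2}$.*

Both limit laws of Kim & Zhao (2013) have moments of all orders. For the Brownian functional, this holds because the squared denominator is independent of the numerator and dominates a multiple of a $\chi^2_k$ variable for every $k$. So Theorem 1 applies to every modification of their intervals that keeps the critical values, whatever the bias correction, bandwidth selector or normalizer. For $\beta=2$ it also covers Student's law with two or more degrees of freedom.

Two cases with $\beta=2$ are of particular interest. For bounded $n_i$, a procedure of width $O(n^{-2/5})$ has coverage error bounded away from zero. For $n_i\asymp M$, with $M$ at most polynomial in $n$, a procedure of width $O(n^{-1/2})$ has

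$$\Delta\ge c\min(1,n/M^4).\tag{6}$$

The condition $M^4/n\to\infty$ appears in Remark 1 of Kim & Zhao (2013) as a sufficient condition for their dense case. By (6), it is necessary for the uniform validity of any such root-$n$ procedure. Their limit theorems concern a fixed $\mu$ and subtract the bias, so they do not conflict with these bounds.

The upper bound in Theorem 1 uses the covariance. We next show that the first interval of Kim & Zhao (2013), which does not, already attains the bound in a range of cases. With a kernel $K$ and $K_{ij}(z)=K\{(X_{ij}-z)/b\}$, it is built from

$$H_n(z)=\sum_i\frac1{n_i}\sum_jK_{ij}(z),\qquad \hat\mu_n(z)=\frac1{H_n(z)}\sum_i\frac1{n_i}\sum_jY_{ij}K_{ij}(z),$$

$$U_n^2=\frac1{H_n^2(x)}\sum_i\Big[\frac1{n_i}\sum_j\{Y_{ij}-\hat\mu_n(X_{ij})\}K_{ij}(x)\Big]^2.$$

Arbitrary values are assigned if a denominator or $U_n$ vanishes.

**Theorem 2.** *Suppose that Assumption 3 holds and $\beta=2$. Let $w_b^2=1/n+1/(Nb)$, and assume that $b+w_b\to0$. For large $n$, the procedure with centre $\hat\mu_n(x)$, normalizer $U_n$ and half-normal reference law has width at most $Cw_b$, and*

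$$\Delta\le C\{b^4/w_b^2+(b+w_b)^{2/3}\}.$$

If $Mb$ is bounded, the first term has order $(r/w_b)^{10}$. It dominates when $M$ is bounded and $n^{-3/13}\le b\le n^{-1/5}$, and also when $b=1/M$ and $n^{1/4}\le M\le n^{3/10}$. In these sparse and dense ranges, with normal errors, the interval is therefore rate-optimal among all procedures of the same order of width with $\kappa>5/4$.

### 3·2. Reference laws with heavy tails

Example (4) has $\kappa=1$, and Theorem 1 needs $\kappa>\kappa_\beta$. The next result covers the range between them. Put

$$p=\frac{2\kappa}{\kappa-1},\qquad \theta=(r/s)^{4\beta+2}.$$

Under Assumption 2, $\theta\asymp\min(1,n/M^{2\beta})$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $1<\kappa\le\kappa_\beta$, $N$ is sufficiently large and $Cs\le w\le(\log N)^{-2}$. Then*

$$(\log N)^{-C}\,\theta\,(s/w)^p\ \le\ \Delta_\kappa(w)\ \le\ C\theta\,(s/w)^p\{\log(w/s)\}^{p/2}.$$

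Since $p>4\beta+2$ exactly when $\kappa<\kappa_\beta$, the threshold in Theorem 1 cannot be lowered. Under the conditions of the two theorems, the smallest coverage error has order

$$\min\Big(1,\frac n{M^{2\beta}}\Big)\Big(\frac sw\Big)^{\max\{4\beta+2,\ 2\kappa/(\kappa-1)\}},\tag{7}$$

up to logarithmic factors when $\kappa\le\kappa_\beta$.

The following informal account may help in reading the proofs. An undetectable bias of either sign spreads out the law of the ratio. If that law is to stay unchanged, the spreading must be passed on from each range of quantiles to the next. Far in the tail little probability is available to carry it, so the numerator must be small there. This makes the ratio sensitive to wider and taller perturbations of $\mu$. The lower bound therefore uses a different perturbation for each dyadic range of quantiles, and the resulting series converges exactly when $\kappa>\kappa_\beta$. The upper bound mixes a constant normalizer with a rarely used component, built from Lemma 1, that offsets the effect of the bias.

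*Remark 1.* Criterion (2) concerns all nominal levels together, as a limit theorem for a pivot does. The lower bounds make no claim about calibration at a single level, or about reference laws whose shape is estimated from the data. We have not determined the exact logarithmic factor in Theorem 3.

## 4. Numerical illustration

Table 1 evaluates the exponent in (7) for $\beta=2$. It also gives the factor by which the width must grow to reduce (7) tenfold. These values come from the rate formula and not from simulation.

**Table 1.** *Exponents and width factors for $\beta=2$.*

| Tail index $\kappa$ | $\ge5/4$ | $6/5$ | $9/8$ | $11/10$ | $21/20$ |
|---|---|---|---|---|---|
| Exponent | 10 | 12 | 18 | 22 | 42 |
| Width factor | 1·26 | 1·21 | 1·14 | 1·11 | 1·06 |

The exponent improves only when tails close to those of the Cauchy law are permitted. The construction in Theorem 3 serves to locate this boundary, and we do not propose it for data analysis.

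## Appendix: Regularity conditions and proofs

*Assumption 1.* (i) The $n_i$ are nonrandom. The families $\{\upsilon_i\}$, $\{X_{ij}\}$ and $\{\varepsilon_{ij}\}$ are mutually independent, and each consists of independent copies of one variable or process. (ii) The $X_{ij}$ have density $f$ on $[0,1]$, and $f$ and $\sigma$ are bounded away from zero and infinity near $x\in(0,1)$. (iii) The $\varepsilon_{ij}$ are standard normal.

*Assumption 2.* (i) For some $M=M_n\ge1$, we have $M\le n_i\le CM$ for all $i$. (ii) We have $\upsilon_i=\alpha_i+\tilde\upsilon_i$, where $\alpha_i\sim N(0,\tau^2)$ with $\tau>0$, and $\tilde\upsilon_i$ is an independent centred Gaussian process with bounded variance.

*Assumption 3.* Assumptions 1(i), 1(ii) and 2(i) hold. The kernel $K$ is symmetric, integrates to one, and has compact support and a bounded derivative. Near $x$, $f$ is Lipschitz and the fourth moment of $\upsilon_i(\cdot)+\sigma(\cdot)\varepsilon_{ij}$ is bounded. The function $\gamma$ is continuous and positive at $(x,x)$.

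*Proof of Lemma 1.* Let $\zeta=e^{\mathrm i\vartheta}$ and let $\varphi$ be the argument of $\zeta+\mathrm iu$. The ratio equals $\tan\varphi$, and $e^{2\mathrm i\varphi}=\zeta(\zeta+\mathrm iu)/(1-\mathrm iu\zeta)$. This function of $\zeta$ is analytic on the closed unit disc and vanishes at zero. All its positive powers therefore have mean zero, so $\varphi$ is uniform modulo $\pi$. ∎

Both lower bounds follow from the next inequality. Put $R_k=2^{k+3}$.

**Lemma 2.** *Suppose that Assumption 1 holds, and fix $\kappa>1$ and $C_*>0$. Let $t=r$; under Assumption 2 one may instead take $t=s$. Consider a procedure that satisfies (5), has width at most $w\le(\log N)^{-2}$, and has $\Delta\le\delta$. Here $N^{-C_*}\le\delta\le\delta_0$ for a small constant $\delta_0$. Put $\ell=\log(1/\delta)$, and let the integer $J\ge0$ satisfy $\delta R_J^\kappa\le\ell^{-\kappa_\beta}$. Then, for large $N$,*

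$$\frac1w\le\frac{C\ell^{1/2}}tR_J^{(1-\kappa)/2}+\frac Cr\sum_{k=0}^{J-1}(k+1)^{1/2}R_k^{(1-\kappa)/2}(\delta R_k^\kappa)^{1/(4\beta+2)}.\tag{8}$$

*Proof. Step 1: the alternatives.* Take an infinitely differentiable $\phi$ supported on $[-1,1]$ with $0\le\phi\le\phi(0)=1$, and write $\phi_h=\phi\{(\cdot-x)/h\}$. Choose $c_0\le L/2$ such that $c_0h^\beta\phi_h\in\Sigma(\beta,L/2)$ for all $h\le1$. If $t=r$, let $g=\phi_{h_*}$ with $h_*=N^{-1/(2\beta+1)}$. Otherwise $t=n^{-1/2}>r$, and we let $g\equiv1$. Put $d=c_0t\ell^{-1/2}$ and, for $k<J$,

$$h_k=\max\Big\{\Big(\frac{\delta R_k^\kappa}N\Big)^{1/(2\beta+1)},\frac{(\log N)^2}N\Big\},\qquad\lambda_k^2=Nh_k^{2\beta+1},\qquad\eta_k=c_1h_k^\beta.$$

We have $J\le C\ell\le C\log N$. Summing geometric series and using the condition on $J$ gives $\sum\lambda_k\le C\ell^{-1/2}$ and $\sum h_k^\beta\le Cr\ell^{-1/2}$. Fix $c_1\le c_0$ so small that $\sum\eta_k\le d/4$. For $|y|\le d$, the means $yg$ and $yg\pm\eta_k\phi_{h_k}$ lie in $\Sigma$. Their values at $x$ are $y$ and $y\pm\eta_k$.

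Let $\mathbf Z$ be the standard normal vector formed by the $\varepsilon_{ij}$, together with the $\alpha_i/\tau$ when $g\equiv1$. Changing the mean from zero to $yg\pm\eta_k\phi_{h_k}$ has the same effect on the data as shifting $\mathbf Z$ by $ye\pm e_k$. Here $e_k$ has entries $\eta_k\phi_{h_k}(X_{ij})/\sigma(X_{ij})$ in the error coordinates. The vector $e$ has entries $g(X_{ij})/\sigma(X_{ij})$ if $t=r$, and otherwise has entries $1/\tau$ in the intercept coordinates. All other entries are zero.

We thus regard $\hat\mu$ and $V$ as fixed functions of $\mathbf Z$ and the remaining variables. Let $P_y$ and $P_{y,k}^\pm$ be the laws under the shifts $ye$ and $ye\pm e_k$. Then

$$\frac{dP_{y'}}{dP_y}=\exp\Big\{(y'-y)\langle e,\mathbf Z\rangle-\frac{y'^2-y^2}2|e|^2\Big\},\qquad\Lambda^\pm=\frac{dP^\pm_{y,k}}{dP_y}=\exp\Big\{\pm\langle e_k,\mathbf Z-ye\rangle-\frac{|e_k|^2}2\Big\}.$$

Below, $P$ denotes any one of these laws.

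*Step 2: a good event.* By Chernoff's inequality, at most $CNh$ design points lie within a small distance $h$ of $x$, except with probability $e^{-Nh}$. Hence, outside a design event of probability at most $\delta$,

$$|e|\le C/t,\qquad|e_k|\le C\lambda_k\quad(k<J).\tag{9}$$

On (9), all the shifts have bounded norm. Let $\mathcal G_0$ be the event that (9) holds, $|\langle e,\mathbf Z\rangle|\le C\ell^{1/2}/t$, and $|\langle e_k,\mathbf Z\rangle|\le C\ell^{1/2}\lambda_k$ for all $k<J$. For large $C$, normal tail bounds give $P(\mathcal G_0^c)\le\delta+(J+1)\delta^2\le C\delta$. On $\mathcal G_0$,

$$|\log(dP_{y'}/dP_y)|\le C|y'-y|/d,\qquad|\log\Lambda^\pm|\le C\ell^{1/2}\lambda_k.\tag{10}$$

In particular, all density ratios between the laws are bounded on $\mathcal G_0$.

Write $T_y=(\hat\mu-y)/V$. If $V\le u$, then $|T_d|\ge d/u$ or $|T_{-d}|\ge d/u$. Comparing $P$ with $P_d$ and $P_{-d}$ and using (5), we obtain

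$$P(\mathcal G_0,\,V\le u)\le C\{(u/d)^\kappa+\delta\}.$$

So the event $\mathcal G=\mathcal G_0\cap\{V>d\delta^{1/\kappa}\}$ satisfies

$$P(\mathcal G^c)\le C\delta,\qquad P(\mathcal G,\,V\le u)\le C(u/d)^\kappa\quad(u>0).\tag{11}$$

We write $E'_y$ for integration over $\mathcal G$ with respect to $P_y$.

*Step 3: adjacent ranges of quantiles.* Let $I_0=[0,R_0]$ and $I_k=(R_{k-1},R_k]$ for $k\ge1$. Define the even convex function $\psi_k$ by $\psi_k(0)=\psi_k'(0)=0$ and $\psi_k''(z)=1(|z|\in I_k)/|I_k|$. Put

$$m_k(y)=E'_y\{V^{-2}\psi_k''(T_y)\}.$$

This is bounded in $y$, because $V$ is bounded below on $\mathcal G$.

Fix $k<J$, and let $\chi=\psi_k-\psi_{k+1}$ and $\eta=\eta_k$. The function $\chi$ is even and is nondecreasing on $[0,\infty)$. Moreover,

$$0\le\chi(z)\le R_{k+1}1(|z|\ge\inf I_k),\qquad|\chi'(z)|\le1(|z|\in I_k\cup I_{k+1}).$$

Since $\Delta\le\delta$, integration by parts and (11) give

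$$\big|E'_y\{\Lambda^\pm\chi(T_{y\pm\eta})\}-E'_y\{\chi(T_y)\}\big|\le C\delta R_k.\tag{12}$$

For $|y|\le d-\eta$, substitute into (12) the expansion

$$\chi(T_{y\pm\eta})=\chi(T_y)\mp\frac\eta V\chi'(T_y)+\int_0^\eta\frac{\eta-u}{V^2}\chi''(T_{y\pm u})\,du,$$

and add over the two signs.

Put $\pi_k=C(\ell^{1/2}\lambda_k+\eta_k/d)$, so that $\sum\pi_k\le C$. By (10), $\Lambda^\pm\,dP_y/dP_{y\pm u}$ lies between $e^{-\pi_k}$ and $e^{\pi_k}$ on $\mathcal G$. Let $S_k$ denote convolution with the triangular density $(\eta-|u|)_+/\eta^2$. We obtain

$$\begin{aligned}\eta^2\{e^{-\pi_k}S_km_k(y)-e^{\pi_k}S_km_{k+1}(y)\}\le{}&C\delta R_k+E'_y\{|\Lambda^++\Lambda^--2|\chi(T_y)\}\\&+\eta E'_y\{|\Lambda^+-\Lambda^-|V^{-1}|\chi'(T_y)|\}.\end{aligned}\tag{13}$$

Let $\xi=\langle e_k,\mathbf Z-ye\rangle/\lambda_k$. Under $P_y$, given a design satisfying (9), $\xi$ is centred normal with bounded variance. On $\mathcal G$ the product $\lambda_k|\xi|$ is bounded, so

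$$|\Lambda^+-\Lambda^-|\le C\lambda_k|\xi|,\qquad|\Lambda^++\Lambda^--2|\le C\lambda_k^2(1+\xi^2).$$

Since $\delta\le R_J^{-\kappa}$, condition (5) implies

$$P_y(|T_y|\ge\inf I_k)\le CR_k^{-\kappa}\quad(k\le J).\tag{14}$$

Splitting according to whether $\xi^2$ exceeds a large multiple of $k+1$ yields

$$E'_y\{(1+\xi^2)1(|T_y|\ge\inf I_k)\}\le C(k+1)R_k^{-\kappa}.$$

Define $A_k^2=(k+1)R_k^{1-\kappa}Nh_k$. We have $\lambda_k^2/\eta^2=Nh_k/c_1^2$ and $\delta R_k\le\lambda_k^2R_k^{1-\kappa}$. Hence the first two terms on the right of (13) are at most $C\eta^2A_k^2$. For the third, use the Cauchy–Schwarz inequality together with

$$E'_y\{V^{-2}\chi'(T_y)^2\}\le CR_k\{m_k(y)+m_{k+1}(y)\}.$$

The result is

$$S_km_k(y)\le e^{2\pi_k}S_km_{k+1}(y)+CA_k^2+CA_k\{m_k(y)+m_{k+1}(y)\}^{1/2}.\tag{15}$$

*Step 4: iteration.* Let $d_0=d/2$ and $d_{k+1}=d_k+2\eta_k$, so that $d_J\le d$. Put

$$Q_k^2=\frac1d\int_{-d_k}^{d_k}m_k(y)\,dy.$$

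Let $W_k$ be the result of applying $S_k$ to the indicator of $\{|y|\le d_k+\eta_k\}$. Then $0\le W_k\le1$. It equals one for $|y|\le d_k$, is at least $1/2$ for $|y|\le d_k+\eta_k$, and vanishes for $|y|\ge d_{k+1}$.

Set $z_1^2=d^{-1}\int W_km_k\ge Q_k^2$ and $z_2=e^{\pi_k}Q_{k+1}$. Integrating (15) over $|y|\le d_k+\eta_k$ and applying the Cauchy–Schwarz inequality gives

$$z_1^2\le z_2^2+CA_k^2+CA_k(z_1+z_2).$$

If $z_1+z_2\ge A_k$, divide by $z_1+z_2$; otherwise $z_1\le A_k$. In both cases $Q_k\le e^{\pi_k}Q_{k+1}+CA_k$. Since $\sum\pi_k\le C$,

$$Q_0\le CQ_J+C\sum_{k<J}A_k.\tag{16}$$

*Step 5: the two ends.* By the width condition, (5) and (11),

$$P_y(\mathcal G,\,V\le w,\,|T_y|\le8)\ge1/2-1/8-C\delta\ge1/4$$

if $\delta_0$ is small. Thus $Q_0\ge c/w$.

To bound $Q_J^2$, split the expectation at $V=d/R_J$. By (14), the part with $V>d/R_J$ is at most $CR_J^{1-\kappa}/d^2$. In the other part, replace $P_y$ by $P_0$ using (10), and note that $\int V^{-2}\psi_J''(T_y)\,dy\le2/V$. By (11) and $\kappa>1$, this part is at most

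$$Cd^{-1}E'_0\{V^{-1}1(V\le d/R_J)\}\le CR_J^{1-\kappa}/d^2.$$

Finally, $(Nh_k)^{1/2}\le r^{-1}(\delta R_k^\kappa)^{1/(4\beta+2)}+\log N$. Substitution in (16) gives (8) with an additional term $C\log N$ on the right. That term can be absorbed into the left side, because $1/w\ge(\log N)^2$. ∎

*Proof of the lower bounds in Theorems 1 and 3.* Take any procedure that satisfies (5) and has width at most $w$, and put $\delta=\max(\Delta,N^{-C_*})$. For a sufficiently large fixed $C_*$, both claimed lower bounds exceed $N^{-C_*}$ when $N$ is large. It therefore suffices to prove them for $\delta$, and we may assume that $\delta\le\delta_0$. The total power of $R_k$ in the sum in (8) is

$$\nu=\frac{1-\kappa}2+\frac\kappa{4\beta+2}=\frac{\beta(\kappa_\beta-\kappa)}{2\beta+1}.$$

If $\kappa>\kappa_\beta$, then $\nu<0$ and $\sum_k(k+1)^{1/2}R_k^\nu$ converges. Take $t=r$ and the largest permitted $J$, for which $R_J^{-\kappa}\asymp\delta\ell^{\kappa_\beta}$. With $p=2\kappa/(\kappa-1)<4\beta+2$, inequality (8) gives

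$$r/w\le C\ell^{1/2}(\delta\ell^{\kappa_\beta})^{1/p}+C\delta^{1/(4\beta+2)}\le C\delta^{1/(4\beta+2)}.$$

This proves the lower bound in Theorem 1.

If $\kappa\le\kappa_\beta$, take $t=s$ and the largest $J$ with $\delta R_J^\kappa\le\theta\ell^{-\kappa_\beta}$. If no such $J$ exists, then $\delta\ge c\theta\ell^{-\kappa_\beta}$, which suffices because $w\ge s$ and $\ell\le C_*\log N$. Otherwise, since $\nu\ge0$, the second term in (8) is at most $CJ^{3/2}s^{-1}R_J^{(1-\kappa)/2}$. Hence

$$s/w\le C\ell^{3/2}(\delta\ell^{\kappa_\beta}/\theta)^{1/p}.$$

Rearranging proves the lower bound in Theorem 3. ∎

The upper bounds need two more lemmas. The first is a standard local polynomial calculation; compare Tsybakov (2009, Ch. 1).

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold, $N$ is large and $C_0s\le t\le(\log N)^{-2}$, where $C_0$ is a large constant. There are a design event $\mathcal D$ of probability at least $1-Ct^2$ and a randomized estimator $\tilde\mu$ with the following property. Given any design in $\mathcal D$,*

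$$\{\tilde\mu-\mu(x)\}/t\sim N(z,1),\qquad z^2\le C(r/t)^{4\beta+2},$$

*for every $\mu\in\Sigma$, with $z=0$ when $\mu=0$.*

*Proof.* Put $b=C_1/(Nt^2)$. Fit a polynomial of degree $\beta_0$ in $(X_{ij}-x)/b$ by least squares to all observations with $|X_{ij}-x|\le b$. Let $k_i$ be the number of these from subject $i$.

The Gram matrix divided by $Nb$ has a mean whose eigenvalues are bounded away from zero and infinity, and its entries have variances at most $C/(Nb)$. Also $E(k_i^2)\le C\{Mb+(Mb)^2\}$ and $E(k_i^4)\le C\{Mb+(Mb)^4\}$. By Chebyshev's inequality, with probability at least $1-Ct^2$ the eigenvalues of the normalized Gram matrix lie in $[c,C]$ and $\sum k_i^2\le C(Nb+N^2b^2/n)$. Call this event $\mathcal D$.

On $\mathcal D$, the fitted intercept has weights bounded by $C/(Nb)$. Their absolute sum is bounded, and they reproduce polynomials of degree $\beta_0$. The intercept is therefore conditionally normal, with bias at most $Cb^\beta\le Ct(r/t)^{2\beta+1}$ and variance at most $C\{1/(Nb)+1/n\}$. This variance is at most $t^2$ if $C_0$ and $C_1$ are large. Add independent normal noise to make it exactly $t^2$. ∎

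**Lemma 4.** *For each $0<a\le1$ there is a pair $(Z,B)$, with $B\ne0$ almost surely and with the same law as $(Z,-B)$, such that the law of $Z+yB$ is the same for all $|y|\le1$. With constants free of $a$,*

$$P(|B|=a)\ge1-Ca^2,\qquad P(|Z|+|B|>q)\le C(e^{-q}+a^2/q)\quad(q>0).$$

*Proof.* Take independent variables $\vartheta$, $U$ and $\Gamma$, where $\vartheta$ is as in Lemma 1, $U$ is uniform on $(-1,1)$, and $\Gamma$ has density $3u^{-4}$ on $[1,\infty)$. Put $(Z_1,B_1)=\Gamma(\tan\vartheta,U\sec\vartheta)$. By Lemma 1, $Z_1+yB_1$ has the law of $Z_1$ for $|y|\le1$. Since $E(\Gamma)<\infty$, we have $P(|Z_1|+|B_1|>q)\le C/q$. The density of the pair is

$$g_1(z,b)=\int_1^\infty\frac{3u^{-3}\,1(b^2\le u^2+z^2)}{2\pi(u^2+z^2)^{3/2}}\,du\ \ge\ c(1+|z|)^{-3}(1+|b|)^{-5},$$

where the inequality follows by keeping only $u\ge1+|b|$.

Let $\varrho$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define

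$$\Psi_a(t,u)=a^{-2}\{1-\cos(au)\}\,e^{-t^2/2}\,\varrho\{u(1+t^2)^{-1/2}\}.$$

The factor $a^{-2}\{1-\cos(au)\}$ and all its derivatives are bounded by $1+u^2$. So each partial derivative of $\Psi_a$ has an $L^1$ norm bounded uniformly in $a$. It follows that $\Psi_a$ is the Fourier transform of a real function $g_2$, even in each argument, with $|g_2|\le C_3g_1$ for a constant $C_3$. Also $\int g_2=\Psi_a(0,0)=0$. Thus $g_1+g_2/C_3$ is a probability density bounded by $2g_1$.

With probability $1/(1+C_3a^2)$, let $Z$ be standard normal and let $B=\pm a$ with an independent fair sign. Otherwise draw $(Z,B)$ from $g_1+g_2/C_3$. For $|y|\le1$, the characteristic function of $Z+yB$, multiplied by $1+C_3a^2$, is

$$e^{-t^2/2}\cos(aty)+C_3a^2E(e^{\mathrm itZ_1})+a^2\Psi_a(t,ty)=e^{-t^2/2}+C_3a^2E(e^{\mathrm itZ_1}).$$

This is free of $y$. The remaining claims follow from the mixture representation. ∎

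*Proof of the upper bounds in Theorems 1 and 3.* Let $(Z,B)$ be independent of the data and of $\tilde\mu$, with $B\ne0$. Suppose that $G_y(q)=P(|Z+yB|\le q)$ is even in $y$, and that

$$P(|Z|+|B|>q)\le Cq^{-\kappa}\quad(q>0).\tag{17}$$

Take $t$, $\mathcal D$ and $\tilde\mu$ from Lemma 3, and a number $\rho\ge t$. On $\mathcal D$, set

$$\hat\mu=\tilde\mu+\rho Z/B,\qquad V=C_2\rho/|B|.$$

Then $|\hat\mu-\mu(x)|/V=|Z+yB|/C_2$, where $y=\{\tilde\mu-\mu(x)\}/\rho$. Off $\mathcal D$, draw $\hat\mu$ from $N(0,H^2)$ and set $V=C_2H$. This part contributes at most $CL^2/H^2$ to the coverage error, which is negligible for sufficiently large $H$.

Let $F$ be the law of the ratio under $\mu=0$; it is continuous. Let $\xi$ be an independent standard normal variable. Since $|Z+t\xi B/\rho|\le(|Z|+|B|)\max(1,|\xi|)$, condition (5) holds for a constant $C_2\ge1$ that depends only on $\kappa$ and the constant in (17).

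Given a design in $\mathcal D$, the evenness of $G_y$ shows that the distribution functions of the ratio under $\mu$ and under zero differ at $q/C_2$ by

$$E\big[\{G_{t\xi/\rho}(q)-G_0(q)\}\{e^{-z^2/2}\cosh(z\xi)-1\}\big].$$

The second factor has mean square $\cosh(z^2)-1\le Cz^4$. Hence

$$\Delta\le C(r/t)^{4\beta+2}\Big\{\sup_{|y|\le1,\ q\ge0}|G_y(q)-G_0(q)|+e^{-\rho^2/(4t^2)}\Big\}.\tag{18}$$

For Theorem 1, take $(Z,B)=(0,1)$ and $\rho=t=w/C_2$. Then $V=w$ on $\mathcal D$, and (18) gives the claim. This construction works for every $\kappa$.

For Theorem 3, take

$$t=C_0s,\qquad\rho=t\{4p\log(w/s)\}^{1/2},\qquad a=C_2\rho/w.$$

If $a$ exceeds a small constant, then $w/s$ is bounded and the preceding construction suffices. Otherwise start from the pair in Lemma 4, and replace it by $(0,a)$ whenever $|Z|+|B|>R$, where $R=a^{-2/(\kappa-1)}$.

For the new pair, $G_y$ is still even in $y$. Condition (17) holds uniformly in $a$, because $a^2/q\le q^{-\kappa}$ for $q\le R$. The replacement has probability at most $CR^{-\kappa}=Ca^p$, so the supremum in (18) is at most $Ca^p$. The exponential term equals $(s/w)^p\le a^p$. Thus $\Delta\le C\theta a^p$, which is the stated bound. Finally, $V=w$ with probability at least $1-Ct^2-Ca^2\ge1/2$. ∎

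*Proof of Theorem 2.* We quantify the decomposition used by Kim & Zhao (2013). All bounds are uniform over $\Sigma(2,L)$. Put $\epsilon=b+w_b$ and

$$\xi_i=\frac1{n_i}\sum_j\{Y_{ij}-\mu(X_{ij})\}K_{ij}(x),\qquad\bar K_i=\frac1{n_i}\sum_j|K_{ij}(x)|,\qquad D^2=\sum_iE(\xi_i^2).$$

Grouping terms by the number of distinct indices gives

$$E(\xi_i^2)\asymp b^2+b/M,\qquad E(\bar K_i^2)\le C(b^2+b/M),\qquad E(\xi_i^4+\bar K_i^4)\le C(b^4+b/M^3).$$

So $D\asymp nbw_b$ and $\sum_iE(\xi_i^4+\bar K_i^4)\le Cw_b^2D^4$. By the Cauchy–Schwarz and Berry–Esseen inequalities, $G=\sum_i\xi_i/D$ is within $Cw_b$ of $N(0,1)$ in Kolmogorov distance. By Chebyshev's inequality, outside an event of probability $C\epsilon^{2/3}$,

$$\Big|D^{-2}\sum_i\xi_i^2-1\Big|\le\epsilon^{2/3},\qquad\sum_i\bar K_i^2\le CD^2.\tag{19}$$

Let $A(z)=\sum_in_i^{-1}\sum_j\{Y_{ij}-\mu(z)\}K_{ij}(z)$. Let $I$ be an interval centred at $x$, of length proportional to $b$, that contains the kernel window. If $g$ is either $A/(nb)$ or $H_n/(nb)-f(x)$, the same second-moment calculation gives $E\{g(z)^2+b^2g'(z)^2\}\le C\epsilon^2$ for $z\in I$. Also $\sup_Ig^2\le Cb^{-1}\int_I(g^2+b^2g'^2)$. Hence, outside a further event of probability $C\epsilon^{2/3}$,

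$$\inf_IH_n\ge cnb,\qquad\sup_I|\hat\mu_n-\mu|\le C\epsilon^{2/3}.\tag{20}$$

The $i$th bracket in $U_n^2$ differs from $\xi_i$ by at most $\bar K_i\sup_I|\hat\mu_n-\mu|$. By (19), (20) and the triangle inequality, $H_n(x)U_n=D\{1+O(\epsilon^{2/3})\}$. This proves the claim about the width.

By the symmetry of $K$, the variable $A(x)-\sum_i\xi_i$ has mean $O(nb^3)$, and its variance is at most $Cb^2D^2$. Therefore, outside an event of probability $C\epsilon^{2/3}$,

$$|\hat\mu_n(x)-\mu(x)|/U_n=\big|G+z+O(\epsilon^{2/3})\big|\{1+O(\epsilon^{2/3})\},$$

where $z$ is nonrandom and $|z|\le Cb^2/w_b$. The law of $|G+z|$ is within $C(z^2+w_b)$ of the half-normal law in Kolmogorov distance. Additive and relative changes of order $\epsilon^{2/3}$ in the argument alter the half-normal distribution function by at most $C\epsilon^{2/3}$. The bound on $\Delta$ follows. ∎
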